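\documentclass[3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\rob}{\mathrm{rob}}

\begin{document}
\begin{frontmatter}

\title{Sharp limits on the evolution of trust by peer punishment in a hierarchical population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the hierarchical $N$-player trust game of Sun, Liu, Chen and Szolnoki, a fixed fraction $\alpha$ of an infinite well-mixed population are investors. Some of them pay to punish untrustworthy trustees and non-punishing investors. We let these two expenditures be arbitrary functions of the group composition, and we ask from how many initial states the replicator dynamics can then make all trustees trustworthy. When fines equal costs, the original rule never succeeds on more than half of the state space, whereas the supremum over all rules and group sizes is exactly $\alpha+(1-\alpha)2^{-1/(1-\alpha)}$. For fixed $\alpha$ and fixed game payoffs, the best rule with group size $N\ge3$ and budget $\lambda\ge3$ misses this value by an amount of exact order $1/\lambda+1/(N\log\lambda)+1/N^2$. A rule with two thresholds attains this order. Under rare mutations, at equal rates among investors and trustees, the supremum and the order of the loss are unchanged if $\alpha>1/2$. For $\alpha\le1/2$, however, the supremum drops to $1/2$. We prove corresponding results for every fixed ratio of fine to cost.
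\end{abstract}

\end{frontmatter}

\section{Introduction}

A person who trusts another can be exploited. The trust game \cite{berg} isolates this risk, and its evolutionary versions ask which mechanisms keep exploitation rare. For example, Abbass {\it et al.} found that investors disappear from the $N$-player game once untrustworthy trustees are present \cite{abbass}. Fang and Chen showed that individual reward and punishment can prevent this \cite{fang}, and Lim and Masuda studied incentives in a version with fixed roles \cite{lim}.

Our starting point is the hierarchical model of Sun {\it et al.} \cite{sun}. Investors and trustees form two communities of fixed sizes, and a punishing investor spends equal amounts against untrustworthy trustees and against investors who do not punish. Sun {\it et al.} determined when the state of punishing investors and trustworthy trustees is locally stable. They observed numerically that its attraction domain grows with the punishment intensity and then levels off, and they proposed unequal expenditures as an extension. This leaves open whether the saturation belongs to their rule or to peer punishment itself.

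Related questions have been studied for cooperation. The punishment of non-punishers goes back to Axelrod \cite{axelrod} and to Boyd and Richerson \cite{boyd92}, and peer punishers are known to need a critical mass that depends on the ratio of fine to cost \cite{sasaki}. Punishment conditioned on the group composition was considered in \cite{boyd10,szolnoki}. More recently, attraction domains have been examined for institutions with a quorum \cite{ishikawa} and for punishment between two subpopulations \cite{feng}. Each of these works treats a particular family of rules. Optimization over protocols has been carried out for incentives supplied by an institution \cite{chen,wang}, where spending does not reduce the number of enforcers.

Here we optimize over all punishment rules in the hierarchical model. We first identify exactly the initial states from which some rule establishes trust. Our main result then gives matching upper and lower bounds on the part of this set that a single rule must lose, simultaneously in the group size and the budget. Finally, we find the fraction of investors above which the gain survives rare mutations. To our knowledge, none of these three results was known. Two of the ideas have predecessors in two-player games. Our monotone quantity is analogous to the invariants of motion used by Sigmund {\it et al.} \cite{sigmund}, and the stabilization of a segment of equilibria by noise was shown by Gale {\it et al.} for the ultimatum minigame \cite{gale}.

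Section~2 defines the model, Section~3 states and explains the results, and Section~4 discusses their scope. The proofs are in Appendices~A--D.

\section{Model}

We use the game of \cite{sun} with unit stake. In an infinite well-mixed population, a fraction $\alpha\in(0,1)$ are investors and the rest are trustees. An investor is punishing ($P$) or normal ($M$), and a trustee is trustworthy ($T$) or untrustworthy ($U$). Let $m$ be the share of $M$ among investors and $v$ the share of $T$ among trustees. The state space is $Q=(0,1)^2$.

Groups have $N\ge3$ members, and we put $n=N-1$. The numbers $(N_P,N_M,N_T,N_U)$ of a player's co-players are multinomial with $n$ trials and probabilities
\[
\alpha(1-m),\qquad \alpha m,\qquad (1-\alpha)v,\qquad (1-\alpha)(1-v).
\]
The stakes are divided equally among the trustees of the group. A trustworthy trustee returns $R_T$ times its share and keeps the same amount. An untrustworthy one returns nothing and keeps $(1+r)R_T$ times its share, where $r>0$. Before punishment, $P$ and $M$ therefore have equal expected payoffs, and $U$ has the advantage
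\[
G=\alpha rR_T\frac{1-\alpha^{N-1}}{1-\alpha}
\]
over $T$ \cite[Eqs.~(8) and (9)]{sun}. Note that $G$ lies between two positive constants independent of $N$.

A \emph{rule with budget $\lambda$} is a pair of nonnegative functions $a,b$ of $(N_P,N_M,N_T,N_U)$ such that
\[
a+b\le\lambda,\qquad a=0\ \text{ if }N_U=0,\qquad b=0\ \text{ if }N_M=0 .
\]
A punishing investor spends $a$ against the untrustworthy trustees in its group and $b$ against the normal investors. Each unit spent destroys $\beta>0$ units of the targets' payoff. The rule of \cite{sun} has $\beta=1$ and, with total budget $\lambda$,
\[
a=\tfrac{\lambda}{2}\,\ind{N_U\ge1},\qquad b=\tfrac{\lambda}{2}\,\ind{N_M\ge1,\ N_T+N_U\ge1}.
\]

In every group, the fines received by a strategy equal $\beta$ times the amount spent against it. Taking expectations, the payoffs $f_j$ satisfy
\[
f_M-f_P=\E a+\E b-\beta\,\frac{1-m}{m}\,\E b,\qquad
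f_T-f_U=\frac{\beta\alpha(1-m)}{(1-\alpha)(1-v)}\,\E a-G .
\]
We introduce
\[
\theta=\frac{\beta}{1+\beta},\qquad q=\frac{\beta\alpha}{1-\alpha},\qquad
A=(1-m)\E a,\qquad B=(1+\beta)(1-m)\E b .
\]
As in \cite{sun}, players imitate within their own community, so that $\dot m=m(1-m)(f_M-f_P)$ and $\dot v=v(1-v)(f_T-f_U)$. If each player also switches to the other strategy of its community at rate $\mu\ge0$, we obtain
\begin{equation}\label{dyn}
\left\{
\begin{array}{l}
\dot m=mA+(m-\theta)B+\mu(1-2m),\\[2pt]
\dot v=qvA-Gv(1-v)+\mu(1-2v).
\end{array}\right.
\end{equation}
Unless stated otherwise, $\mu=0$.

The \emph{attraction domain of trust} $D$ of a rule is the set of initial states in $Q$ for which $v(t)\to1$. It contains the attraction domain of the state $P+T$ studied in \cite{sun}, but it also allows normal investors to survive. The \emph{robust domain} $D_{\rob}$ is the set of initial states for which
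\[
\lim_{\mu\downarrow0}\ \liminf_{t\to\infty}v(t)=1 .
\]
We write $|\cdot|$ for (outer) area. The suprema of $|D|$ and $|D_{\rob}|$ over all rules with group size $N$ and budget $\lambda$ are denoted by $S(N,\lambda)$ and $S_{\rob}(N,\lambda)$. Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$, $\beta$ and $rR_T$. Their values may change from line to line.

\section{Results}

\subsection{Initial states from which trust can evolve}

Let
\[
W=\{(m,v)\in Q:\ m<\theta\ \text{ or }\ v>m^q\},\qquad
S^*=|W|=\frac{q+\theta^{\,q+1}}{q+1}.
\]

\begin{theorem}\label{t1}
For every $N\ge3$ the following statements hold.
\begin{enumerate}
\item[(i)] From an initial state outside $W$, trustworthy trustees die out exponentially fast under every rule. This remains true if the rule varies measurably in time with locally bounded budget.
\item[(ii)] Every state in $W$ belongs to $D$ for some rule.
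\item[(iii)] If $b>0$ for some composition with $N_U=0$, then $D\subset\{m<\theta\}$ and hence $|D|\le\theta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~A. When $m\ge\theta$, punishing normal investors cannot reduce their share, while punishing trustees increases it. The punishers can then spend at most $\int A\,dt\le\log(1/m(0))$ in the whole future. This multiplies $v$ by at most $m(0)^{-q}$, which explains the curve $v=m^q$.

For $\beta=1$ we have
\[
S^*=\alpha+(1-\alpha)\,2^{-1/(1-\alpha)},
\]
which is approximately $0.536$, $0.625$ and $0.806$ for $\alpha=0.2$, $0.5$ and $0.8$. By part (iii), the rule of \cite{sun} has $|D|\le1/2$ for all parameters. The same holds if its two equal expenditures are replaced by unequal positive ones. To pass $1/2$, normal investors must be spared in groups that contain no untrustworthy trustee.

\subsection{Impacts of group size and budget on the largest attraction domain}

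The two parts of $W$ call for different behavior. If $m<\theta$ and $v$ is small, the punishers should first reduce the share of normal investors. If $m>\theta$ and $v>m^q$, they should spend only against trustees. A single rule has to distinguish these cases from a sample of $N-1$ co-players. Our main result determines the resulting loss. Put
\[
\varepsilon=\varepsilon(N,\lambda)=\frac1\lambda+\frac1{N\log\lambda}+\frac1{N^2}.
\]

\begin{theorem}\label{t2}
For all $N\ge3$ and $\lambda\ge3$,
\[
c\,\varepsilon\ \le\ S^*-S(N,\lambda)\ \le\ C\varepsilon .
\]
In particular, $S^*$ is the supremum of $|D|$ over all rules and group sizes, and no rule attains it.
\end{theorem}

The lower bound is proved in Appendix~B and the upper bound in Appendix~C. There are three regimes.

Case~(1): If $\lambda\le N\log N$, the loss is of order $1/\lambda$. The budget is the limiting factor.

Case~(2): If $N\log N\le\lambda\le e^N$, the loss is of order $1/(N\log\lambda)$. A larger budget helps only logarithmically. It lets the rule act on rarer groups, which are more informative about the population.

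Case~(3): If $\lambda\ge e^N$, the loss is of order $1/N^2$. Thus the attraction domain saturates strictly below $S^*$ at every fixed group size, whatever rule is used.

The upper bound comes from an explicit rule, which we need only when $N$ and $\lambda$ are large. Let $p_0=(1-\alpha)\theta^q$. Let $j_+$ be the largest integer and $j_-$ the smallest integer such that
\[
\Pr(\Bin(n,p_0)\ge j_+)\ge\lambda^{-1},\qquad \Pr(\Bin(n-3,p_0)\le j_-)\ge\lambda^{-1/2}.
\]
With a constant $\lambda_0$ fixed in Appendix~A, we set
\begin{equation}\label{rule}
\begin{aligned}
a&=\ind{N_U\ge1}\Big(\lambda_0+\frac\lambda3\,\ind{N_T\ge j_+}\Big),\\
b&=\frac13\sqrt{\frac\lambda\varepsilon}\ \frac{N_MN_U(N_U-1)}{n(n-1)(n-2)}\ \ind{N_T\le j_-}.
\end{aligned}
\end{equation}
If $\lambda$ exceeds $e^{\kappa n}$, for a small constant $\kappa>0$, we use the rule belonging to the budget $e^{\kappa n}$. In words, untrustworthy trustees always meet a moderate sanction. Heavy punishment is directed at them when the group contains many trustworthy trustees, and at normal investors when it contains few.

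\subsection{Impact of rare mutations}

Under rule \eqref{rule}, every point of the edge $v=1$ is an equilibrium. By Theorem~\ref{t1}(iii), this is unavoidable if $|D|>\theta$. Mutations could therefore move the population along the edge until too few punishers remain. Whether the gain over $\theta$ survives depends only on $\alpha$ and $\beta$.

\begin{theorem}\label{t3}
Let $N\ge3$ and $\lambda\ge3$.
\begin{enumerate}
\item[(i)] If $\alpha>1/(1+\beta)$, then $c\,\varepsilon\le S^*-S_{\rob}(N,\lambda)\le C\varepsilon$.
\item[(ii)] If $\alpha\le1/(1+\beta)$, then $D_{\rob}\subset\{m<\theta\}$ for every rule, and $\theta-C/\lambda\le S_{\rob}(N,\lambda)\le\theta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~D, and part (i) again uses rule \eqref{rule}. The threshold is $q=1$ and has a simple interpretation. When punishers and untrustworthy trustees are both scarce, mutation supplies each at rate about $\mu$. Removing one unit of untrustworthy share costs at least about $1/q$ units of punisher share, so the punishers keep up only if $q>1$. For $\beta=1$, the supremum of $|D_{\rob}|$ accordingly jumps from $1/2$ to $5/8$ as the investors become a majority.

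\section{Conclusion}

We have determined how far the attraction domain of trust in the model of \cite{sun} can be enlarged by redesigning punishment. The limit depends on the fraction of investors and on the ratio of fine to cost, but not on the temptation to defect. Two thresholds suffice to approach it at the best possible order in the group size and the budget. When fines equal costs, the improvement beyond $1/2$ withstands rare mutations exactly when investors outnumber trustees.

These conclusions concern deterministic dynamics in a well-mixed population, with fines proportional to costs and not paid to the punishers. The mutation result assumes one common rate, which tends to zero after the rule is fixed. Rewards, reputation and network structure change the balance of payoffs behind Eq.~\eqref{dyn} and are not covered. We have also not determined the best constants in Theorem~\ref{t2}, which would be needed to find the optimal rule for a given small group.

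\appendix

\section{Proof of Theorem~\ref{t1}}

We first record facts used in all appendices. The functions $A$ and $B$ are polynomials with
\begin{equation}\label{basic}
0\le A\le\lambda\min\{1,\,n(1-m)(1-v)\},\qquad 0\le B\le(1+\beta)\lambda n\,m(1-m).
\end{equation}
Hence $Q$ is forward invariant for all $\mu\ge0$. Both polynomials are nonnegative combinations of products of $m$, $1-m$, $v$ and $1-v$. Therefore, on $Q$ and on each open edge of $Q$, each of them is either identically zero or everywhere positive. We call this the \emph{positivity property}.

We use the coordinates
\[
x=\log\frac m\theta,\qquad y=\frac1q\log\frac v{\theta^q},\qquad w=y-x=\frac1q\log v-\log m .
\]
Both $x$ and $y$ range over $(-\infty,Y)$, where $Y=\log(1/\theta)$. The area element is $qmv\,dx\,dy$, and $W=\{x<0\}\cup\{w>0\}$. With $\gamma=G(1-v)/q$ and $\mu=0$, Eq.~\eqref{dyn} becomes
\begin{equation}\label{log}
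\dot x=A+(1-e^{-x})B,\qquad \dot y=A-\gamma,\qquad \dot w=-\ell,\qquad\text{where }\ \ell=(1-e^{-x})B+\gamma .
\end{equation}
An orbit on which $A\ge2\gamma$ satisfies $\dot v\ge Gv(1-v)$, so that $v\to1$.

Put $m_1=(1+\theta)/2$. Since $\Pr(N_U\ge1)\ge(1-\alpha)(1-v)$, we can fix a constant $\lambda_0$, independent of $N$, such that
\begin{equation}\label{base}
a\ge\lambda_0\ind{N_U\ge1}\quad\text{implies}\quad A\ge2\gamma\ \text{ for }m\le m_1 .
\end{equation}

\begin{lemma}\label{strip}
For every $N\ge3$ and $\lambda\ge3$, some rule with budget $\lambda$ has $\{m<\theta-C/\lambda\}\subset D\cap D_{\rob}$.
\end{lemma}

\begin{proof}
By enlarging $C$ we may assume that $\lambda$ is large. Take
\[
a=\lambda_0\ind{N_U\ge1},\qquad b=(\lambda-\lambda_0)\ind{N_M\ge1,\ N_T+N_U\ge1}.
\]
The last event has probability at least $\alpha m(1-\alpha)$. On the line $m=\theta-\delta$, with $0<\delta\le\theta/2$, we thus have $\dot m\le\lambda_0-c\lambda\delta+\mu$. This is negative for $\delta=C/\lambda$ and $\mu\le1$, so $\{m<\theta-C/\lambda\}$ is forward invariant. There \eqref{base} gives $\dot v\ge Gv(1-v)+\mu(1-2v)$. Hence $v\to1$ if $\mu=0$. If $\mu>0$, the right side is positive for $v\le1-\mu/G$, and so $\liminf v\ge1-\mu/G$.
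\end{proof}

\emph{Part (i).} Suppose that $x(0)\ge0$ and $w(0)\le0$. Since $\dot x\ge(1-e^{-x})B$ and $B$ is locally bounded, $x$ stays nonnegative. Therefore $\dot w\le-\gamma<0$, and $w(1)<0$. For $t\ge1$ we have $v\le e^{qw}\le e^{qw(1)}<1$, so $\gamma$ is bounded away from zero. Thus $w$ decreases at least linearly, and $v\le e^{qw}$ decays exponentially. The argument does not use that the rule is constant in time.

\emph{Part (ii).} States with $m<\theta$ are covered by Lemma~\ref{strip}. If $w_0=w(0)>0$, take $b=0$ and $a=\lambda\ind{N_U\ge1}$. As long as $w\ge w_0/2$, we have $m\le e^{-w_0/2}$ and hence
\[
\frac\gamma A\le\eta:=\frac{G}{q\lambda(1-\alpha)(1-e^{-w_0/2})}.
\]
During this time $w+\eta x$ is nondecreasing by \eqref{log}, so $w\ge w_0-\eta(Y-x(0))$. Choose $\lambda$ so large that this bound exceeds $w_0/2$ and $\eta\le1/2$. Then $w>w_0/2$ and $A\ge2\gamma$ for all times, and $v\to1$.

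\emph{Part (iii).} The hypothesis gives $B(m,1)>0$ for $0<m<1$. Suppose that $m(0)\ge\theta$ and $v\to1$. Then $A$ is not identically zero, so it is positive on $Q$, and $m$ increases to a limit $m_\infty>\theta$. If $m_\infty<1$, then $\dot m\to(m_\infty-\theta)B(m_\infty,1)>0$, which is impossible. If $m_\infty=1$, then \eqref{basic} gives $A<\gamma$ for large $t$. In that case $v$ eventually decreases and cannot tend to $1$. \qed

\section{The loss that no rule can avoid}

Let $Z=\{x>0,\ w<0\}$, the interior of $Q\setminus W$. By Theorem~\ref{t1}(i), the lower bound in Theorem~\ref{t2} follows from the next statement.

\begin{lemma}\label{loss}
For every rule with $N\ge3$ and budget $\lambda\ge3$, there is an open subset of $W$ of area at least $c\varepsilon$ all of whose orbits enter $Z$.
\end{lemma}

We first show that expected expenditures cannot change quickly near the corner $x=y=0$ of $Z$. Put
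\[
L=\min\{n,\log(1+\lambda)\}>1,\qquad h=c_0(nL)^{-1/2},\qquad \Gamma=\{|x|\le h,\ |y|\le h\},
\]
where $c_0\le\min\{1,Y/2\}$ is a sufficiently small constant.

\begin{lemma}\label{harnack}
If $f$ is a function of the composition with $1\le f\le1+\lambda$, then $\E_{z'}f\le e^2\,\E_zf$ for any two states $z,z'\in\Gamma$.
\end{lemma}

\begin{proof}
Write the four strategy frequencies at $z$ and $z'$ as $\pi_i$ and $\pi_i(1+\delta_i)$. Then $\sum_i\pi_i\delta_i=0$. The frequencies are bounded below on $\Gamma$, so $|\delta_i|\le(nL)^{-1/2}$ if $c_0$ is small. Let $H=\prod_i(1+\delta_i)^{N_i}$, so that $\E_{z'}f=\E_z(Hf)$.

If $L=n$, then $H\le(1+1/n)^n\le e$. Otherwise $L=\log(1+\lambda)$. Since $|L\delta_i|\le\sqrt{L/n}\le1$, we have $(1+\delta_i)^L\le e^{L\delta_i}\le1+L\delta_i+L/n$. Therefore
\[
\E_zH^L=\Big(\sum_i\pi_i(1+\delta_i)^L\Big)^n\le e^L .
\]
H\"older's inequality and $\E_zf\ge1$ now give
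\[
\E_z(Hf)\le e\,\big(\E_zf^{L/(L-1)}\big)^{1-1/L}\le e\,(1+\lambda)^{1/L}(\E_zf)^{1-1/L}\le e^2\,\E_zf .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{loss}]
Since $\varepsilon\le C\max\{1/\lambda,h^2\}$, it suffices to find one such set of area at least $c/\lambda$ and one of area at least $ch^2$. All our sets lie in $\{x,y\ge-1\}$, where the factor $qmv$ is bounded below.

For the first set, let $\gamma_1>0$ be a constant lower bound for $\gamma$ on $\{y\le3Y/4\}$. Start with
\[
0<x<Y/4,\qquad 0<w<\frac Y4\min\{1,\gamma_1/\lambda\}.
\]
Then $y(0)<Y/2$. As $\dot y\le\lambda$, we have $y\le3Y/4$ up to time $Y/(4\lambda)$. During this time $x>0$ and $\dot w\le-\gamma_1$, so the orbit enters $Z$.

For the second set, apply Lemma~\ref{harnack} to $1+a$ and to $1+hb$. Since $1-m$ is bounded below on $\Gamma$, each of $1+A$ and $1+hB$ varies on $\Gamma$ by at most a constant factor. Moreover, $c\le\gamma\le C$ on $\Gamma$. We distinguish two cases.

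Case~(1): $A\ge4hB+2\gamma$ throughout $\Gamma$. Since $|1-e^{-x}|\le2h$ there, \eqref{log} gives $\dot x\ge A/2\ge c$ and $0\le\dot y\le2\dot x$. Start with
\[
-h/8<x<0,\qquad -h<y<-h/2 .
\]
Until $x$ reaches $h/16$, the coordinate $y$ rises by at most $3h/8$. The orbit therefore stays in $\Gamma$ and reaches $x=h/16$ with $y<0$, which is a point of $Z$.

Case~(2): $A<4hB+2\gamma$ at some point of $\Gamma$. Then $A\le C(1+hB)$ throughout $\Gamma$. On $\Gamma\cap\{x\ge h/4\}$ we have $\ell\ge hB/8+\gamma\ge c(1+hB)$. Hence $\dot y\le A\le K_0\ell$ there for a constant $K_0$, and $y+K_0w$ is nonincreasing. Start with
\[
h/4<x<h/2,\qquad 0<w<\frac h{4(K_0+1)} .
\]
Initially $y+K_0w=x+(K_0+1)w<3h/4$, and $x$ is nondecreasing. As long as $w\ge0$, we thus have $h/4<x\le y<3h/4$, so the orbit stays in $\Gamma$. Since $\dot w\le-c$ there, $w$ becomes negative and the orbit enters $Z$.

In both cases the initial states lie in $W$ and have area at least $ch^2$.
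\end{proof}

\section{Attraction domain of the threshold rule}

We use two standard facts. First, if $X\sim\Bin(k,p)$ and $d\ge0$, then $\Pr(X\ge k(p+d))$ and $\Pr(X\le k(p-d))$ are at most $e^{-2kd^2}$ \cite{hoeffding}. Second, the distribution function of a log-concave density on an interval is log-concave \cite{bagnoli}.

\begin{lemma}\label{switch}
Let $0<p_0<1$, $\Lambda\ge(6/p_0)^2$ and $\log\Lambda<k(1-p_0)^2/2$. Let $j$ be the largest integer for which $F(p)=\Lambda\Pr(\Bin(k,p)\ge j)$ satisfies $F(p_0)\ge1$. With $s=\sqrt{(k\log\Lambda)/8}$, we have
\[
F(p)\le\frac3{p_0}\,e^{-s(p_0-p)}\quad(p\le p_0),\qquad
\frac1{F(p)}\le e^{-s(p-p_0)}+\frac2\Lambda\quad(p\ge p_0).
\]
\end{lemma}

\begin{proof}
Put $d=\sqrt{(\log\Lambda)/(2k)}<(1-p_0)/2$ and $X\sim\Bin(k,p_0)$. We have $j\ge1$ because $\Lambda p_0\ge1$, and $j\le k(p_0+d)<k$ by Hoeffding's inequality. Thus
\[
\frac{\Pr(X=j)}{\Pr(X=j+1)}=\frac{(j+1)(1-p_0)}{(k-j)p_0}\le\frac2{p_0},
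\]
and the maximality of $j$ gives $1\le F(p_0)\le3/p_0$. At $p_1=p_0+2d<1$, Hoeffding's inequality gives $F(p_1)\ge\Lambda-1\ge\Lambda/2$.

The function $F/\Lambda$ is the distribution function of the density proportional to $p^{j-1}(1-p)^{k-j}$, so $\log F$ is concave. Its chord over $[p_0,p_1]$ has slope at least
\[
\frac{\log(\Lambda p_0/6)}{2d}\ge\frac{\log\Lambda}{4d}=s .
\]
The graph of $\log F$ lies above this chord on $[p_0,p_1]$, and below its extension for $p\le p_0$. Finally, $F\ge\Lambda/2$ for $p\ge p_1$. The two bounds follow.
\end{proof}

We now prove the upper bound in Theorem~\ref{t2}. It is trivial unless $\varepsilon$ is smaller than a constant of our choice, so we assume that $N$ and $\lambda$ are large. We may also assume that $\lambda\le e^{\kappa n}$, because $S(N,\lambda)$ is nondecreasing in $\lambda$ and $\varepsilon(N,e^{\kappa n})\le C/N^2$. Here we take $\kappa=\min\{\alpha,p_0,1-p_0\}^2/4$.

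In this appendix and the next, $h=\sqrt\varepsilon$. Thus $h$ is small, and
\[
h\ge\lambda^{-1/2},\qquad h\ge(N\log\lambda)^{-1/2},\qquad h\ge1/N .
\]
The fraction $N_MN_U(N_U-1)/(n(n-1)(n-2))$ is the probability that three distinct co-players, drawn in order, have types $M,U,U$. Hence rule \eqref{rule} has $b\le\lambda/3$, and it respects the budget once $\lambda\ge3\lambda_0$.

\subsection{Estimates of the expenditures}

With $p=(1-\alpha)v=p_0e^{qy}$, put
\[
F_+=\lambda\Pr(\Bin(n,p)\ge j_+),\qquad F_-=\sqrt\lambda\,\Pr(\Bin(n-3,p)\le j_-).
\]
Then
\begin{equation}\label{AB}
c(1-m)(1-v)\le A\le\lambda_0+F_+,\qquad
B=\frac{(1+\beta)\alpha(1-\alpha)^2}{3h}\,m(1-m)(1-v)^2F_- .
\end{equation}
Lemma~\ref{switch} applies to $F_+$, and it applies to $F_-$ after exchanging successes and failures. In both cases $s\ge c/h$. We have $p-p_0\ge cy$ for $y\ge0$, and $p_0-p\ge c\min\{|y|,1\}$ for $y\le0$. Using also $e^{-c/h}\le Ch^2$, we obtain a constant $\sigma>0$ such that
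\begin{align*}
&F_+\le C, && 1/F_-\le e^{\sigma y/h}+Ch &&(y\le0),\\
&F_-\le Ce^{-\sigma y/h}, && 1/F_+\le e^{-\sigma y/h}+2h^2 &&(y\ge0).
\end{align*}
Together with \eqref{AB}, this gives a constant $K$ with
\begin{align}
&A\le K,\qquad 1/B\le K\big(he^{\sigma y/h}+h^2\big) &&(y\le0,\ \ \theta/2\le m\le\theta),\label{e1}\\
&B/A\le Kh^{-1}e^{-\sigma y/h} &&(y\ge0).\label{e2}
\end{align}
All these bounds remain true if $\sigma$ is decreased, so we assume that $\sigma K^2\le1/2$.

We next bound $\gamma/A$ on $\Omega=\{y\ge0,\ w\ge h^2\}$. Since $p\le1-\alpha$ and $F_+\ge1$ there,
\[
\Pr\big(N_T>(1-\alpha/2)n\big)\le e^{-\alpha^2n/2}\le\frac1{2\lambda}\le\frac12\Pr(N_T\ge j_+).
\]
Given a value $N_T\le(1-\alpha/2)n$, at least $\alpha n/2$ co-players remain. Each is independently of type $U$ with probability at least $(1-\alpha)(1-v)$. Therefore
\[
A\ge c\,(1-m)F_+\min\{1,n(1-v)\}.
\]
On $\Omega$ we also have $1-v\le q(Y-y)$ and $1-m=1-e^{-(Y-y)-w}\ge c(Y-y+h^2)$. It follows that
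\begin{equation}\label{e3}
\frac\gamma A\le C\big(e^{-\sigma y/h}+h^2\big)\Big(1+\frac1{n(Y-y+h^2)}\Big)
\le C\Big(e^{-\sigma y/h}+h^2+\frac{h^2}{n(Y-y+h^2)}\Big).
\end{equation}
For the last step, note that $Y-y\ge Y/2$ if $y\le Y/2$, while $e^{-\sigma y/h}\le Ch^2$ otherwise.

Let $y_1=\log(m_1/\theta)>0$. Since $1/n\le2h$, \eqref{e3} gives a constant $K_1$ with
\begin{equation}\label{e4}
\gamma\le K_1hA\qquad\text{on }\Omega\cap\{y\ge y_1\}.
\end{equation}
At the other points of $\Omega$ we have $x<y<y_1$, so \eqref{base} applies. For small $h$ we conclude that $A\ge2\gamma$ throughout $\Omega$.

\subsection{Initial states with $y\ge0$}

On $\Omega$ we have $1-e^{-x}\le x\le y$ and $\dot y\ge A/2$. By \eqref{e2} and \eqref{e3},
\[
\dot w\ge-(yB+\gamma)\ge-\rho(y)\,\dot y,\qquad
\rho(y)=C\Big[\Big(1+\frac yh\Big)e^{-\sigma y/h}+h^2+\frac{h^2}{n(Y-y+h^2)}\Big].
\]
Define
\[
\varphi(y)=3h^2+\int_y^Y\rho(y')\,dy',\qquad \Omega_+=\{y\ge0,\ w>\varphi(y)\}.
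\]
Both $y$ and $w-\varphi(y)$ are nondecreasing in $\Omega$. Hence $\Omega_+\subset\Omega$ is forward invariant, and $\Omega_+\subset D$ because $A\ge2\gamma$ there.

The last term in the bracket defining $\rho$ has integral $h^2n^{-1}\log(1+Y/h^2)\le Ch^2$, since $h\ge1/N$. Consequently
\begin{equation}\label{phi}
\varphi(0)\le Ch,\qquad \int_0^Y\varphi(y)\,dy=3Yh^2+\int_0^Yy\rho(y)\,dy\le Ch^2 .
\end{equation}

\subsection{Initial states with $y<0$}

Choose a constant $K_2\ge4K^2$ with $K_2h\ge\varphi(0)$, and put
\[
\psi(y)=K_2\big(he^{\sigma y/h}+h^2\big),\qquad \Omega_-=\{y<0,\ x<-\psi(y)\}.
\]
For small $h$, the curve $x=-\psi(y)$, $y\le0$, lies in $\{\theta/2\le m\le\theta\}$. On this curve we use $1-e^{-x}\le x$, $0\le\psi'\le\sigma K_2$ and \eqref{e1} to get
\[
\frac{d}{dt}\big(x+\psi(y)\big)\le(1+\psi')A-\psi B\le K(1+\sigma K_2)-\frac{K_2}K\le K-\frac{K_2}{2K}<0 .
\]
Thus an orbit from $\Omega_-$ cannot reach the curve. By \eqref{base}, $\dot y\ge\gamma\ge c$ in $\Omega_-$. The orbit therefore arrives at $y=0$ with $w=-x>\psi(0)\ge\varphi(0)$, which is a point of $\Omega_+$. Hence $\Omega_-\subset D$.

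Finally, $W$ coincides with $\{w>0\}$ where $y\ge0$, and with $\{x<0\}$ where $y<0$. Since $mv\le\min\{1,e^{qy}\}$, \eqref{phi} gives
\begin{equation}\label{area}
\big|W\setminus(\Omega_+\cup\Omega_-)\big|\le q\int_0^Y\varphi(y)\,dy+q\int_{-\infty}^0e^{qy}\psi(y)\,dy\le Ch^2=C\varepsilon .
\end{equation}
This completes the proof of Theorem~\ref{t2}. \qed

\section{Proof of Theorem~\ref{t3}}

With mutations, the equation for $w$ becomes
\begin{equation}\label{wmu}
\dot w=-\ell+\mu\Big(1-\frac1q+\frac{1-v}{qv}-\frac{1-m}m\Big).
\end{equation}
The vector field \eqref{dyn} is polynomial. On bounded time intervals, its solutions therefore converge to those for $\mu=0$ as $\mu\downarrow0$, uniformly in the initial state. In this appendix, $C'$ denotes a constant that may also depend on the rule.

\begin{lemma}\label{trap}
Fix a rule and $\delta>0$, and let $Z_\delta=\{x\ge0,\ w\le-\delta\}$. For all sufficiently small $\mu>0$, every orbit that meets $Z_\delta$ has $\limsup v\le e^{-q\delta}$.
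\end{lemma}

\begin{proof}
Note that $v\le e^{qw}\le e^{-q\delta}$ on $Z_\delta$.

Suppose first that $A(\theta,0)>0$. By the positivity property, $A(\theta,v)$ has a positive minimum on $0\le v\le\theta^q$. For small $\mu$, we thus have $\dot m>0$ on the side $x=0$ of $Z_\delta$. On the side $w=-\delta$ we have $\theta^qe^{-q\delta}\le v\le e^{-q\delta}$, so \eqref{wmu} gives $\dot w<0$ for small $\mu$. Hence $Z_\delta$ is forward invariant.

Suppose next that $A(\theta,0)=0$. Then $A$ vanishes on the edge $v=0$, so $A\le C'v$. Choose $\eta\in(0,e^{-q\delta})$ with $qC'\eta<G(1-\eta)$. For small $\mu$, the strip $\{v\le\eta\}$ is forward invariant. For $\mu=0$, orbits from $Z_\delta$ remain there and satisfy $\dot w\le-G(1-e^{-q\delta})/q$. They all have $v\le\eta/2$ at a common time $\tau$. For small $\mu$, every orbit from $Z_\delta$ is therefore in the strip at time $\tau$.
\end{proof}

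\subsection{For $\alpha>1/(1+\beta)$}

If the orbit of a state for $\mu=0$ meets $Z$, then it meets the interior of some $Z_\delta$. So do its orbits for all small $\mu$, and Lemma~\ref{trap} excludes the state from $D_{\rob}$. This applies to $Z$, which has area $1-S^*$, and to the set in Lemma~\ref{loss}. Hence $S_{\rob}(N,\lambda)\le S^*-c\varepsilon$.

For the other bound we keep the setting of Appendix~C. By \eqref{area}, it suffices to show that rule \eqref{rule} has $\Omega_+\cup\Omega_-\subset D_{\rob}$ when $h$ is small. Here $q>1$, and we put $\xi=(1-1/q)/3>0$. We take $h$ so small that $4K_1h/q\le\xi$ and $e^{2h^2}-1<\xi$.

Write $u=1-v$ and consider $V=\{u\le2\delta,\ w\ge h^2\}$. For sufficiently small $\delta>0$, we have $v\ge1/2$ and $y\ge y_1$ on $V$. We also have $(1-m)/m=e^wv^{-1/q}-1\le\xi$ on $V\cap\{w\le2h^2\}$. By \eqref{e4} and $A\ge2\gamma$, the following holds on $V$:
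\[
\dot u\le-qv(A-\gamma)+\mu\le-\frac{qA}4+\mu\le-\nu u+\mu,\qquad \nu=\frac G{4K_1h}.
\]

Take an initial state in $\Omega_+\cup\Omega_-$. For $\mu=0$, its orbit has $u<\delta$ and $w>3h^2$ at some time. The same is true at that time for all small $\mu$, and we restart the clock there. As long as the orbit stays in $V$,
\begin{equation}\label{ubound}
u(t)\le\delta e^{-\nu t}+\mu/\nu ,
\end{equation}
which is less than $2\delta$ for small $\mu$. The orbit can thus leave $V$ only if $w$ falls from $2h^2$ to $h^2$.

By \eqref{AB}, $\ell\le Gu/q+C'u^2$. While $h^2\le w\le2h^2$, Eqs.~\eqref{wmu} and \eqref{ubound} therefore give
\[
\dot w\ge2\xi\mu-\frac{G\mu}{q\nu}-\frac{2C'\mu^2}{\nu^2}-\Big(\frac Gq+2C'\Big)\delta e^{-\nu t}\ge-\Big(\frac Gq+2C'\Big)\delta e^{-\nu t}.
\]
The last step holds for small $\mu$, because $G/(q\nu)=4K_1h/q\le\xi$. The total decrease of $w$ in this range is at most $(G/q+2C')\delta/\nu$. Since $C'$ and $\nu$ do not depend on $\delta$, we may choose $\delta$ at the outset so that this is less than $h^2$. Then the orbit never leaves $V$, and \eqref{ubound} yields $\liminf v\ge1-\mu/\nu$. This proves part (i).

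\subsection{For $\alpha\le1/(1+\beta)$}

The bound $S_{\rob}(N,\lambda)\ge\theta-C/\lambda$ follows from Lemma~\ref{strip}. It remains to show that no state with $x(0)\ge0$ lies in $D_{\rob}$. If $A\equiv0$, then $\dot v<0$ for $v\ge1/2$, so $\limsup v\le1/2$. We may therefore assume that $A>0$ on $Q$. By Lemma~\ref{trap}, it suffices to show that the orbit meets $Z_1$ for all small $\mu>0$.

Let $w_0=w(0)$, and note that $w_0\le y(0)<Y$. There is nothing to prove if $w_0\le-1$. Otherwise consider
\[
V'=\{x\ge0,\ -1\le w\le w_0\}.
\]
Its side $x=0$ is the compact segment $-1\le y\le w_0$ of $Q$, so $\dot m>0$ there for small $\mu$. On $V'$ we have $v\ge\theta^qe^{-q}$. Since $q\le1$, Eq.~\eqref{wmu} gives
\[
\dot w\le-\gamma+\mu\,\frac{1-v}{qv}\le-\frac\gamma2\qquad\text{for }\mu\le G\theta^qe^{-q}/2 .
\]
The orbit can thus leave $V'$ only through $w=-1$. For fixed $\mu>0$ we have $\dot v=-\mu$ on the edge $v=1$, and hence $\dot v<0$ in a strip along that edge. Therefore $\gamma$ is bounded away from zero along the orbit, and $w$ reaches $-1$ in finite time. This proves part (ii). \qed

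\end{document}
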